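# The Cost of Removing the Compliance Weights from Two-Stage Least Squares with Fixed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

With heterogeneous clusters, two-stage least squares with fixed effects (2SFE) estimates an average of cluster-specific local average treatment effects (LATEs) whose weights contain the complier proportions as a factor. This paper determines when any estimator can remove that factor. We consider $G$ independent clusters of common size $n\le G$, with bounded outcomes, a nonvanishing share of each cluster in each instrument arm, and complier proportions at least $\pi_0\le 1/2$. Suppose the units of each cluster are i.i.d. or form a finite population in random order. The compliance-weighted average can be estimated uniformly consistently if and only if $n\pi_0^2G\to\infty$. If the complier proportions are raised to any fixed power in $[0,1)$, which includes equal weighting, the necessary and sufficient condition becomes $n\pi_0^2\min(n,\log G)^3\to\infty$. We determine the minimax risk up to constants in the exponent and give an estimator that attains it. If within-cluster dependence is unrestricted, we compute the exact limit of the minimax risk, which is positive for every cluster size.

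## 1 Introduction

In instrumental variable (IV) studies with clustered data, both the treatment effect and the response to the IV may vary across clusters. Zhao, Ding and Li (2026, Theorem 2) show that *two-stage least squares with fixed effects* (2SFE) then estimates a convex combination of cluster-specific local average treatment effects (LATEs). The weight of cluster $g$ is the product of a design factor and the complier proportion $\pi_g$. The design factor can be removed by reweighting when every cluster contains both IV arms. The factor $\pi_g$ is harder to remove, because doing so requires dividing by a first stage that is poorly estimated in each cluster.

There are good reasons to remove it. The equally weighted average of the cluster-specific LATEs is a standard target in multisite trials (Raudenbush, Reardon and Nomi, 2012). With equal cluster sizes, it is the average treatment effect if compliers are representative of their own clusters (Aronow and Carnegie, 2013; Wang and Tchetgen Tchetgen, 2018). Multisite analyses typically assume away or model the association between compliance and effects (Reardon et al., 2014), or use targets that retain first-stage weights (de Chaisemartin and Deeb, 2026). Andrews and Armstrong (2017) give an unbiased estimator of a single Wald ratio in a Gaussian model, but its variance is infinite. We know of no earlier minimax rate or consistency threshold for the equally weighted average.

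We study the average $\theta_a$ with weights proportional to $\pi_g^a$, for $a\in[0,1]$. There are $G$ independent clusters of common size $n\le G$. Outcomes are bounded, each IV arm contains a nonvanishing share of every cluster, and $\pi_g\ge\pi_0$ for some $\pi_0\le1/2$. We obtain three results.

First, under the unrestricted within-cluster dependence allowed by Zhao, Ding and Li, no $\theta_a$ with $a<1$ can be estimated uniformly consistently. For fixed $\pi_0$, the minimax risk converges to $(1-\pi_0^{1-a})/(1+\pi_0^{1-a})$ as $G\to\infty$, whatever the cluster size.

Second, suppose the units of each cluster are i.i.d. or form a finite population in random order. Let $\ell=\min(n,\log G)$. Our main result gives the minimax risk for each fixed $a<1$, up to constants in the exponent. It yields the following comparison.

1. The target $\theta_1$ can be estimated uniformly consistently if and only if $n\pi_0^2G\to\infty$.
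2. For each fixed $a<1$, the target $\theta_a$ can be estimated uniformly consistently if and only if $n\pi_0^2\ell^3\to\infty$.
3. If $a<1$, $G\to\infty$ and $n\pi_0^2\ell^3\to0$, no estimator has a smaller limiting worst-case risk than the constant zero.

Thus, when $n\ge\log G$, any fixed flattening of the compliance weights reduces the effective number of clusters from $G$ to $(\log G)^3$. Consistency nevertheless remains possible when $n\pi_0^2\to0$ slowly, so that the IV may be weak in every cluster.

Third, in the same two models, this cost depends on two-sided noncompliance. Without always-takers, one expected complier per cluster suffices when $n\to\infty$ and $n/G\to0$.

Our methods build on work in functional estimation. Carpentier et al. (2021) combine Chebyshev polynomials with an empirical Laplace transform to estimate the smallest of many Gaussian means. We borrow that combination, and their $\log^{3/2}$ rate has the same analytic origin as our $(\log G)^3$. With one complier per cluster, our exponent matches that of noisy population recovery (Polyanskiy, Suresh and Wu, 2017; De, O'Donnell and Servedio, 2020). Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Lee and Weidner (2026) use polynomial weights in the related problem of unknown propensity scores in small cells. Two further ingredients are needed here. One is a nearly unbiased estimator of exponentially tilted complier effects that needs no outcome model and no knowledge of the IV probabilities. The other is a pair of matching relative approximation bounds that covers every $a<1$ and the whole range of IV strengths.

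**Notation.** Let $c,C>0$ denote constants that depend only on $a$ and on the constant $\eta$ in Assumption 2. They may change from line to line. Let $T_d$ be the Chebyshev polynomial of degree $d$, and let $(x)_k=x(x-1)\cdots(x-k+1)$. Let $\|\cdot\|_1$ be the total variation norm of a signed measure. Let $\operatorname{clip}(x/y)$ be the point of $[-1,1]$ nearest to $x/y$, set to zero if $y=0$.

## 2 Weighted averages of cluster-specific LATEs

### 2.1 Clustered data and assumptions

There are $G$ clusters of $n$ units each, with $2\le n\le G$. The restriction $n\le G$ holds eventually under the cluster-size condition of Zhao, Ding and Li (2026, Assumption 5). For unit $i$ we observe a binary IV $Z_i$, a binary treatment $D_i$ and an outcome $Y_i$. We call the unit *encouraged* if $Z_i=1$, and let $K_g$ be the number of encouraged units in cluster $g$.

The *profile* $W_i$ of a unit consists of its potential outcomes $Y_i(0),Y_i(1)$ and its compliance type. Always-takers have $D_i=1$, compliers have $D_i=Z_i$, and never-takers have $D_i=0$. The observed outcome is $Y_i=Y_i(D_i)$. This notation incorporates the exclusion restriction and monotonicity (Angrist, Imbens and Rubin, 1996). Let $I_i$ indicate that unit $i$ is a complier, and let $\tau_i=Y_i(1)-Y_i(0)$.

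Assumption 1 is the heterogeneous-cluster model of Zhao, Ding and Li. Assumption 2 adds quantitative bounds.

**Assumption 1 (Heterogeneous clusters).** The clusters are independent. Within each cluster, the vector of IVs is independent of the vector of profiles, and the pairs $(Z_i,W_i)$ are identically distributed.

**Assumption 2 (Boundedness, overlap and relevance).** All potential outcomes lie in $[0,1]$. For a fixed $\eta\in(0,1/3]$, we have $\eta n\le K_g\le(1-\eta)n$ almost surely. For a given $\pi_0\in(0,1/2]$, which may vary with $(n,G)$, every complier proportion $\pi_g=\mathbb E(I_i)$ is at least $\pi_0$.

Write $M_g=n\pi_g$ for the expected number of compliers in cluster $g$, and $m=n\pi_0$ for its lower bound. We consider two alternative restrictions on within-cluster dependence.

**Assumption 3 (I.i.d. clusters).** The profiles within each cluster are independent.

**Assumption 4 (Finite-population clusters).** The profiles within each cluster are a uniformly random ordering of a nonrandom, cluster-specific list. In this case $M_g$ is the actual number of compliers, and we take $m$ to be a positive integer.

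Assumption 4 is the design-based model. If the IV vector is exchangeable within each cluster, the assumption holds after conditioning on the profiles and relabeling the units at random, however the profiles were generated.

### 2.2 Estimands and minimax risk

Let $\tau_{\mathrm c,g}=\mathbb E(\tau_i\mid I_i=1)$ be the LATE of cluster $g$, and define
$$
\theta_a=\frac{\sum_{g=1}^G\pi_g^a\,\tau_{\mathrm c,g}}{\sum_{g=1}^G\pi_g^a},\qquad a\in[0,1].
$$
Then $\theta_0$ is the equally weighted average, and $\theta_1$ is the overall LATE. The latter is the estimand of 2SFE when all clusters share one IV design.

Define the minimax risk
$$
R_a^{*}=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta_a|,\qquad *\in\{\mathrm{all},\mathrm{iid},\mathrm{fp}\}.
$$
For $*=\mathrm{all}$, the supremum is over all distributions satisfying Assumptions 1–2. For $*=\mathrm{iid}$ we add Assumption 3, and for $*=\mathrm{fp}$ we add Assumption 4. Estimators may be randomized, and may depend on $(a,\eta,\pi_0)$ and on the model. The constant estimator zero shows that $R_a^*\le1$.

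## 3 Theory under unrestricted within-cluster dependence

Proposition 1 shows that Assumptions 1–2 alone do not allow the compliance weights to be flattened.

**Proposition 1.** Fix $a\in[0,1]$ and $\pi_0$. As $G\to\infty$, uniformly in $n$,
$$
R_a^{\mathrm{all}}\to\frac{1-\pi_0^{1-a}}{1+\pi_0^{1-a}}.
$$

The limit is zero only at $a=1$. The obstacle is that a cluster may consist entirely of compliers with probability $\pi_g$ and contain none otherwise. Additional units then carry no additional information about $\pi_g$. Assumptions 3 and 4 each exclude this behavior.

## 4 Theory under i.i.d. and finite-population clusters

### 4.1 The compliance-weighted average

Let $\Delta_g^Y$ and $\Delta_g^D$ be the differences in the means of $Y_i$ and $D_i$ between the two IV arms of cluster $g$. Define the stratified Wald estimator (cf. Frölich, 2007)
$$
\hat\theta_1=\operatorname{clip}\Big(\sum_g\Delta_g^Y\Big/\sum_g\Delta_g^D\Big).
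$$
Apart from clipping, it equals 2SFE when the $K_g$ are equal. Proposition 2 is the benchmark for our main result.

**Proposition 2.** Let $*\in\{\mathrm{iid},\mathrm{fp}\}$ and $r_0=\min\{1,(n\pi_0^2G)^{-1/2}\}$. Then $R_a^*\ge c\,r_0$ for every $a\in[0,1]$. For $a=1$, the worst-case risk of $\hat\theta_1$ is at most $Cr_0$.

### 4.2 Minimax risk with flatter weights

Let $\ell=\min(n,\log G)$, and define
$$
\Phi_{\mathrm{iid}}=\min\Big\{\ell,\ (n\pi_0^2\ell^3)^{1/4}\Big\},\qquad
\Phi_{\mathrm{fp}}=\min\Big\{\ell,\ (n\pi_0^2\ell^3)^{1/4}+(\ell^3/n)^{1/2}\Big\}.
$$

**Theorem 1.** Fix $a\in[0,1)$ and $*\in\{\mathrm{iid},\mathrm{fp}\}$. For all $2\le n\le G$ and all $\pi_0$ allowed in Section 2,
$$
c\exp(-C\Phi_*)\ \le\ R_a^*\ \le\ C\exp(-c\,\Phi_*).
$$

Theorem 2 states the resulting threshold and sharpens the lower bound below it.

**Theorem 2.** In the setting of Theorem 1, consider any sequence of $(n,G,\pi_0)$ with $G\to\infty$.

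(i) $R_a^*\to0$ if and only if $n\pi_0^2\ell^3\to\infty$.

(ii) If $n\pi_0^2\ell^3\to0$, then $R_a^*\to1$. This remains true if the distribution of the IVs is prescribed and known.

The quantity $n\pi_0^2$ measures the strength of the IV in one cluster, and the threshold does not depend on $a$. For example, take i.i.d. clusters with $G=n$, $\pi_0=n^{-3/4}$ and equal $K_g$. Then 2SFE estimates $\theta_1$ at rate $n^{-1/4}$, whereas the minimax risk for $\theta_{0.99}$ tends to one.

For i.i.d. clusters, Theorem 1 also shows that the risk decays as a power of $G$ if and only if $n\pi_0^2$ is at least of order $\log G$.

For finite-population clusters, the choice $m=1$ assumes only that every cluster-specific LATE is defined. Theorem 2 then gives
$$
R_a^{\mathrm{fp}}\to0\quad\Longleftrightarrow\quad n\to\infty\ \text{ and }\ n=o\{(\log G)^3\}. \tag{1}
$$
Clusters must grow for the target to be identified under stratified randomization. If they grow too fast, the noncompliers hide the compliers.

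### 4.3 An estimator attaining the upper bound

The estimator has two parts. A statistic based on pairs of units estimates $\tau_{\mathrm c,g}M_ge^{-uM_g}$ for small $u$, up to a known factor. A kernel then combines these exponentials into an approximation of $\tau_{\mathrm c,g}M_g^a$.

Let $\rho=\eta/2$. Under Assumption 3, let $N_g\sim\text{Poisson}(\rho n)$ and $u(s)=\rho s$. Under Assumption 4, let $N_g\sim\text{Binomial}(n,\rho)$ and $u(s)=-\log(1-\rho s)$. The $N_g$ are drawn independently of each other and of the data.

**Definition 1 (Pair statistic).** If $N_g>\eta n$, set $\Psi_g\equiv0$. Otherwise, draw at random $N_g$ disjoint pairs from cluster $g$, each with one encouraged and one unencouraged unit. Let $V_b$ and $X_b$ be the differences in $Y$ and in $D$ within pair $b$, encouraged minus unencouraged. Set
$$
\Psi_g(s)=\sum_{b=1}^{N_g}V_b\prod_{b'\ne b}(1-sX_{b'}),\qquad s\in[0,1].
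$$

Choose an integer $d\ge1$ and a number $s_0\in[n^{-1/2},1]$, and put $h=\rho s_0/d$. Call a polynomial $Q(y)=\sum_{k=0}^d\beta_ky^k$ *admissible* if $Q(1)=1$, all its zeros lie in $[0,1)$, and $|Q(-1)|\le13^d$. Let $\mu_0$ be the unit mass at zero. For $0<a<1$, let $\mu_a(dt)=t^{a-1}dt/\{\Gamma(a)\Gamma(1-a)\}$ on $(0,\infty)$.

**Definition 2 (Estimator).** For an admissible $Q$, define
$$
w(u)=\int\frac{\sum_{k=0}^d\beta_ke^{t(kh-u)}1_{\{u<kh\}}}{Q(e^{th})}\,\mu_a(dt),\qquad
S_g^Y=\int_0^{s_0}w\{u(s)\}\Psi_g(s)\,ds.
$$
Define $S_g^D$ in the same way with $X_b$ in place of $V_b$. Set $\hat\theta_a=\operatorname{clip}(\sum_gS_g^Y/\sum_gS_g^D)$.

**Theorem 3.** Let $a\in[0,1)$, and suppose Assumptions 1–2 and either Assumption 3 or 4 hold. Let $\varepsilon$ be the supremum of $|Q(e^{-hM})|$ over $M\ge m$, with $M$ restricted to integers under Assumption 4. Let $\zeta=0$ if there are no always-takers, and $\zeta=1$ otherwise. Then
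$$
\mathbb E|\hat\theta_a-\theta_a|\le C\left[\varepsilon+\frac{13^de^{-\rho n/7}}{m^a}+\frac{13^de^{\zeta ns_0^2}}{\sqrt G}\left\{\frac{\sqrt n\,s_0^{1-a}}{m^a}+\Big(\frac nm\Big)^{a/2}\right\}\right]. \tag{2}
$$

Bound (2) explains the exponent in Theorem 1. Its last two terms permit $d$ and $ns_0^2$ to be small multiples of $\ell$, so $h$ is of order $(n\ell)^{-1/2}$. A Chebyshev polynomial then makes $\log(1/\varepsilon)$ of order $d\sqrt{hm}\asymp(n\pi_0^2\ell^3)^{1/4}$ when $hm\le1$. Under Assumption 4, the integrality of $M_g$ also makes the order $d^2h\asymp(\ell^3/n)^{1/2}$ available. Lemma S7 gives both polynomials explicitly.

### 4.4 Impact of one-sided noncompliance

Without always-takers, $X_b\ge0$, and the factor $e^{ns_0^2}$ disappears from (2).

**Proposition 3.** Fix $a\in[0,1)$. Suppose Assumptions 1–2 and either Assumption 3 or 4 hold, $m\ge1$, and there are no always-takers. If $n\to\infty$ and $n/G\to0$, then $\theta_a$ can be estimated uniformly consistently.

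For example, take $m=1$ and $G=n^2$. The minimax risk tends to zero if always-takers are excluded, and to one if they are allowed.

## 5 Discussion

Table 1 summarizes the results. Within the family $\{\theta_a:0\le a\le1\}$, the weights that 2SFE attaches to complier proportions are the only ones estimable under unrestricted dependence. In the two restricted models, they are the only ones for which the required IV strength decreases as a power of the number of clusters.

**Table 1.** Conditions for uniformly consistent estimation under Assumptions 1–2, with $n\le G$ and $G\to\infty$.

| Model | $a=1$ | Fixed $a\in[0,1)$ |
|---|---|---|
| Unrestricted dependence, fixed $\pi_0$ | always | never |
| I.i.d. or finite-population clusters | iff $n\pi_0^2G\to\infty$ | iff $n\pi_0^2\min(n,\log G)^3\to\infty$ |
| The same, with $m=1$ | iff $n=o(G)$ | iff $n\to\infty$ and $n=o\{(\log G)^3\}$ |
| The same, with $m=1$ and no always-takers | if $n=o(G)$ | if $n\to\infty$ and $n=o(G)$ |

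The constants in the two exponents of Theorem 1 do not match, and we have not optimized them. The estimator serves to show that the lower bound is attainable; we have not studied its numerical performance. We have also treated only equal cluster sizes.

---

# Supplementary Material

Section S1 states general lemmas. Section S2 proves Propositions 1–2. Section S3 proves the upper bounds, and Section S4 proves the lower bounds.

Throughout, let $\iota=0$ in the i.i.d. model and $\iota=1$ in the finite-population model. Put $L=\log G$ and $\lambda=\ell^{3/2}/\sqrt n$. Then
$$
\lambda\le\ell,\qquad (m\lambda)^2=n\pi_0^2\ell^3,\qquad \Phi_*=\min\{\ell,\ \sqrt{m\lambda}+\iota\lambda\}.
$$
Unless stated otherwise, the lower bounds use the design that encourages a uniformly random set of $\lfloor n/2\rfloor$ units in each cluster. This design satisfies Assumptions 1–2.

## S1 Lemmas

Lemma S1 collects the results on polynomials that we use without proof.

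**Lemma S1.** (i) (Classical.) For $v\ge0$,
$$
\tfrac12(1+2\sqrt v)^d\le T_d(1+2v)\le\min\{e^{2d\sqrt v},(2+4v)^d\}.
$$
A real polynomial of degree at most $d$ that is bounded in absolute value by one on $[-1,1]$ is bounded by $T_d(|x|)$ at every real $x$ with $|x|\ge1$.

(ii) (Coppersmith and Rivlin, 1992.) There is an absolute constant $C$ with the following property. If a real polynomial of degree at most $d\le N$ is bounded in absolute value by one at $0,1,\dots,N$, then it is bounded by $C\exp(Cd^2/N)$ on $[0,N]$.

**Lemma S2.** If $y>0$ and $|x|\le y$, then $|\operatorname{clip}(\hat x/\hat y)-x/y|\le4(|\hat x-x|+|\hat y-y|)/y$.

*Proof.* If $|\hat y-y|\ge y/2$, the right side is at least 2. Otherwise $\hat y\ge y/2$, and we use $\hat x/\hat y-x/y=\{(\hat x-x)-(x/y)(\hat y-y)\}/\hat y$. ∎

**Lemma S3.** Let $F_1\ll F_0$ be probability measures, with $\xi=dF_1/dF_0-1$ and $\chi^2=\int\xi^2dF_0<\infty$. Let $S\subset\{1,\dots,n\}$ either be a uniformly random set of size $M$, or contain each index independently with probability $M/n$. Given $S$, draw $O_1,\dots,O_n$ independently, from $F_1$ on $S$ and from $F_0$ elsewhere. The density of $(O_i)$ with respect to $F_0^n$ is
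$$
1+\sum_{k=1}^np_k(M)\,e_k.
$$
Here $p_k$ is a polynomial of degree $k$ with $p_k(0)=0$. The functions $1,e_1,\dots,e_n$ do not depend on $M$ and are orthogonal in $L^2(F_0^n)$, and
$$
\|p_k(M)e_k\|_2^2\le(\chi^2M^2/n)^k/k!.
$$

*Proof.* Expand $\prod_{i\in S}\{1+\xi(O_i)\}$ and average over $S$. This gives the stated form, where $e_k$ is the $k$th elementary symmetric polynomial in the $\xi(O_i)$, and $p_k(M)$ is the probability that $S$ contains $k$ given indices. That probability is $(M)_k/(n)_k$ or $(M/n)^k$, and is at most $(M/n)^k$ in both cases. Under $F_0^n$ the $\xi(O_i)$ are independent and centered. Hence the $e_k$ are orthogonal, and $\|e_k\|_2^2=\binom nk\chi^{2k}\le(n\chi^2)^k/k!$. ∎

**Lemma S4.** Fix one of the three models. Let $\sigma$ be a signed measure on $[m',B]\subset[m,n]$ with $\|\sigma\|_1=1$. For $M$ in its support, let $P_M^\pm$ be a mixture of observed-data laws of clusters in the model, all having $M_g=M$ and $\tau_{\mathrm c,g}=\pm t$. Put
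$$
\delta=\frac{\int M^a\,d\sigma}{\int M^a\,d|\sigma|},\qquad \Delta=\Big\|\int(P_M^+-P_M^-)\,d\sigma\Big\|_1.
$$
Then $R_a^*\ge t\{\delta-2(B/m')^aG^{-1/2}\}-G\Delta/2$.

*Proof.* Draw $M_1,\dots,M_G$ independently from $|\sigma|$, and let $s_g=(d\sigma/d|\sigma|)(M_g)\in\{-1,1\}$. Under the prior labeled $\pm$, give cluster $g$ the law $P_{M_g}^{\pm s_g}$. Then $\theta_a=\pm t\sum_gM_g^as_g/\sum_gM_g^a$.

The variables $M_g^a(s_g-\delta)$ are independent, centered and bounded by $2B^a$, while $\sum_gM_g^a\ge Gm'^a$. Therefore
$$
\mathbb E_+\theta_a-\mathbb E_-\theta_a\ge2t\{\delta-2(B/m')^aG^{-1/2}\}.
$$
The two marginal laws of one cluster differ by $\Delta$ in norm, so those of the sample differ by at most $G\Delta$. We may assume $|\hat\theta|\le1$, and then $\mathbb E_+\hat\theta-\mathbb E_-\hat\theta\le G\Delta$. The left side of the display is thus at most $G\Delta$ plus twice the worst-case risk of $\hat\theta$. ∎

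## S2 Proofs of Propositions 1 and 2

Under Assumptions 1–2, conditionally on the IVs, $\Delta_g^Y$ and $\Delta_g^D$ have means $\pi_g\tau_{\mathrm c,g}$ and $\pi_g$. If their variances are at most $v$, Lemma S2 gives
$$
\mathbb E|\hat\theta_1-\theta_1|\le8\sqrt v/(\pi_0\sqrt G). \tag{S1}
$$

### Proof of Proposition 1

Let $\delta_0$ be the claimed limit.

*Lower bound.* Under $P_M^\pm$, with probability $M/n$ all units are compliers with effect $\pm1$. Otherwise all are never-takers with outcome zero. Then $P_M^+-P_M^-$ is proportional to $M$. Let $\sigma$ have masses proportional to $1/m$ at $m$ and $-1/n$ at $n$. In Lemma S4 we have $\Delta=0$ and $\delta=\delta_0$, so $R_a^{\mathrm{all}}\ge\delta_0-2\pi_0^{-a}G^{-1/2}$.

*Upper bound.* We have $\pi_g\le\pi_g^a\le\pi_0^{a-1}\pi_g$ and
$$
\frac{1+\theta_a}{1-\theta_a}=\frac{\sum_g\pi_g^a(1+\tau_{\mathrm c,g})}{\sum_g\pi_g^a(1-\tau_{\mathrm c,g})}.
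$$
This ratio is therefore within a factor $\pi_0^{a-1}=(1+\delta_0)/(1-\delta_0)$ of its value at $a=1$. Equivalently,
$$
\frac{\theta_1-\delta_0}{1-\theta_1\delta_0}\le\theta_a\le\frac{\theta_1+\delta_0}{1+\theta_1\delta_0},
$$
which also holds when $\theta_1=\pm1$. The half-length of this interval is $\delta_0(1-\theta_1^2)/(1-\theta_1^2\delta_0^2)\le\delta_0$. Its midpoint is a Lipschitz function of $\theta_1$, because $\delta_0<1$. Evaluate that function at $\hat\theta_1$ and apply (S1) with $v=1$. ∎

### Proof of Proposition 2

*Upper bound.* Given the IVs, each arm mean averages at least $\eta n$ draws from a distribution on $[0,1]$, made with or without replacement. Hence (S1) holds with $v=1/(\eta n)$. The risk is also at most 2.

*Lower bound.* Fix a density $f$ supported on $[1/4,3/4]$ whose square root is Lipschitz on $\mathbb R$. For $0<t\le1/4$, let $f_\pm(y)=f(y\pm t)$ and $\bar f=(f_++f_-)/2$. The $\chi^2$ divergence of $f_\pm$ from $\bar f$ is
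$$
\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2\le Ct^2.
$$

Let every cluster have $M_g=m$ and no always-takers. Given the types, draw outcomes independently. Never-takers have $Y_i(0)=Y_i(1)\sim\bar f$. Under hypothesis $\pm$, compliers have $Y_i(1)\sim f$ and $Y_i(0)=Y_i(1)\mp t$. In the finite-population model this defines a prior on lists. In both models $\theta_a=\pm t$.

The data of the encouraged units have the same law under both hypotheses. Given those data, the outcomes of the $\lceil n/2\rceil$ other units follow Lemma S3, with $F_0=\bar f$, $F_1=f_\pm$ and some $M\le m$. Let the reference law draw these outcomes i.i.d. from $\bar f$ instead. By Lemma S3 and independence across clusters, the $\chi^2$ divergence of either hypothesis from the reference law is at most $\exp(Ct^2Gm^2/n)-1$.

This is at most $1/4$ for $t=c\,r_0$. The two hypotheses then differ by at most one in total variation norm, and Le Cam's two-point bound gives $R_a^*\ge t/2$. ∎

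## S3 Proofs of the upper bounds

### S3.1 The pair statistic, the kernel and the polynomials

**Lemma S5.** In the setting of Theorem 3, fix a cluster and drop the index $g$.

(i) For $s\in[0,1]$,
$$
\big|\mathbb E\Psi(s)-\tau_{\mathrm c}Me^{-Mu(s)}u'(s)\big|\le Ce^{-\rho n/7}.
$$

(ii) There are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable variable $x\ge0$, with $\mathbb Ex^2\le M^2+M$, such that for all $s\in[0,1]$,
$$
\big[\mathbb E\{\Psi(s)^2\mid\mathcal G\}\big]^{1/2}\le Ce^{\zeta ns^2}\big(\sqrt n+xe^{-sx/2}\big).
$$

*Proof.* Condition on $N=r\le\eta n$. The profiles are exchangeable and independent of the IVs, so the $2r$ selected profiles have the law of $W_1,\dots,W_{2r}$. We may therefore generate them by first drawing $r$ pairs of profiles, and then tossing independent fair coins to decide which member of each pair is encouraged. Let $\mathcal G$ be generated by $N$ and the pairs before the coin tosses.

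Given $\mathcal G$, the vectors $(V_b,X_b)\in[-1,1]^2$ are independent. If pair $b$ consists of units $i$ and $j$, then
$$
x_b:=\mathbb E(X_b\mid\mathcal G)=\frac{I_i+I_j}2,\qquad
\mathbb E(V_b\mid\mathcal G)=\frac{I_i\tau_i+I_j\tau_j}2\in[-x_b,x_b].
$$
Let $x=\sum_bx_b$, with $x=0$ if $N>\eta n$. Since $x$ is at most the number of compliers in the cluster, $\mathbb Ex^2\le M^2+M$.

(i) By the last display, $\mathbb E\{\Psi(s)\mid\mathcal G\}$ is an average over the $2^r$ ways of choosing one member from each pair. By exchangeability, all terms of this average have the same expectation. With $H_r=I_1+\dots+I_r$, we obtain
$$
\mathbb E\{\Psi(s)\mid N=r\}=\mathbb E\sum_{i\le r}I_i\tau_i\prod_{j\le r,\,j\ne i}(1-sI_j)=\tau_{\mathrm c}\,\mathbb E\{H_r(1-s)^{H_r-1}\}.
$$
The second equality holds because, in both models, the mean effect of a complier given all complier indicators is $\tau_{\mathrm c}$.

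Now ignore the truncation at $\eta n$. Under Assumption 4, $H_N\sim\text{Binomial}(M,\rho)$. Under Assumption 3, after extending the i.i.d. sequence, $H_N\sim\text{Poisson}(\rho M)$. In both cases $\mathbb E(1-s)^{H_N}=e^{-Mu(s)}$. Differentiating gives
$$
\mathbb E\{H_N(1-s)^{H_N-1}\}=Me^{-Mu(s)}u'(s).
$$
The truncation changes the mean by at most $\mathbb E(N1_{\{N>2\rho n\}})$. The Chernoff bound $\mathbb P(N>2\rho n)\le e^{-\rho n/3}$ and the Cauchy–Schwarz inequality bound this by $Cne^{-\rho n/6}\le Ce^{-\rho n/7}$.

(ii) Without always-takers, $X_b\in\{0,1\}$. Thus, for either value of $\zeta$,
$$
\mathbb E\{(1-sX_b)^2\mid\mathcal G\}\le e^{\zeta s^2-sx_b},\qquad
|\mathbb E\{V_b(1-sX_b)\mid\mathcal G\}|\le2x_b+\zeta s.
$$
Next,
$$
\Psi(s)^2=\sum_bV_b^2\prod_{j\ne b}(1-sX_j)^2+\sum_{b\ne b'}V_b(1-sX_b)V_{b'}(1-sX_{b'})\prod_{j\ne b,b'}(1-sX_j)^2.
$$
Each product omits at most two indices, so its conditional mean is at most $\exp(2+\zeta ns^2-sx)$. Hence
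$$
\mathbb E\{\Psi(s)^2\mid\mathcal G\}\le e^{2+\zeta ns^2-sx}\{n+(2x+\zeta ns)^2\}.
$$
Take square roots and use $ns\le\sqrt n\,e^{ns^2/2}$. ∎

**Lemma S6.** The kernel $w$ vanishes for $u\ge dh$ and satisfies $|w(u)|\le13^du^{-a}$. For every $M>0$,
$$
\Big|\int_0^\infty w(u)Me^{-Mu}\,du-M^a\Big|\le M^a\,|Q(e^{-hM})|.
$$

*Proof.* The claim about the support is immediate. Write $Q(y)=\prod_j(y-z_j)/(1-z_j)$ with $z_j\in[0,1)$. For $y\ge1$ we have $Q(y)\ge1$ and
$$
\frac{\sum_k|\beta_k|y^k}{Q(y)}=\prod_j\frac{y+z_j}{y-z_j}\le\prod_j\frac{1+z_j}{1-z_j}=|Q(-1)|\le13^d.
$$
Therefore
$$
|w(u)|\le13^d\int e^{-tu}\mu_a(dt)=\frac{13^du^{-a}}{\Gamma(1-a)}\le13^du^{-a}.
$$
This bound justifies Fubini's theorem. Integrating first over $u$ gives
$$
\int_0^\infty w(u)Me^{-Mu}\,du=\int\frac M{M+t}\Big\{1-\frac{Q(e^{-hM})}{Q(e^{th})}\Big\}\mu_a(dt).
$$
Finally, $Q(e^{th})\ge1$, and the beta integral gives $\int M(M+t)^{-1}\mu_a(dt)=M^a$. ∎

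Part (ii) of the next lemma places zeros at the first few integers and damps the resulting growth with Chebyshev-type factors. This device comes from the approximation of Boolean functions (Kahn, Linial and Samorodnitsky, 1996; Sherstov, 2020).

**Lemma S7.** Suppose $dh\le1$.

(i) There is an admissible $Q$ with $|Q(e^{-hM})|\le2\exp\{-d\min(1,\sqrt{hm})\}$ for all real $M\ge m$.

(ii) There is an admissible $Q$ with $|Q(e^{-hM})|\le\exp(1-d^2h/64)$ for all integers $M\ge1$.

*Proof.* (i) Let $y_0=e^{-\min(hm,1)}$ and
$$
Q(y)=T_d(2y/y_0-1)\big/T_d(2/y_0-1).
$$
Its zeros lie in $(0,y_0)$, and $|Q(-1)|\le T_d(1+2e)\le13^d$. On $[0,y_0]$ the numerator is bounded by one. To bound the denominator, apply Lemma S1(i) with $v=1/y_0-1\ge\min(hm,1)$, and use $1+2z\ge e^z$ for $z\in[0,1]$.

(ii) Let $J=\lfloor d^2h/64\rfloor\le d/64$. If $J=0$, take $Q=1$. Otherwise let $k=\lfloor d/J\rfloor\ge d/(2J)$, so that $k^2hJ\ge16$. Define
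$$
F(y)=\frac{1-T_k(2y-1)}{2k^2(1-y)},\qquad Q(y)=F(y)^J\prod_{j=1}^J\frac{y-e^{-hj}}{1-e^{-hj}}.
$$
All $k$ zeros of $1-T_k$ lie in $[-1,1]$, and $T_k'(1)=k^2$. Thus $F$ is a polynomial of degree $k-1$ with zeros in $[0,1)$ and $F(1)=1$. It follows that $Q$ has degree $kJ\le d$, zeros in $[0,1)$, and $Q(1)=1$.

For integers $1\le M\le J$ we have $Q(e^{-hM})=0$. For $M>J$, put $y=e^{-hM}$. Then $|F(y)|\le1/\{k^2(1-y)\}$ and $|y-e^{-hj}|\le1-y$. Also $1-e^{-hj}\ge hj/2$, because $hJ\le1$. Hence
$$
|Q(y)|\le\frac{2^J}{(k^2h)^JJ!}\le\Big(\frac{2e}{k^2hJ}\Big)^J\le(e/8)^J\le e^{-J}.
$$
Similarly, $|F(-1)|\le6^k/(2k^2)$ gives $|Q(-1)|\le6^{kJ}\,2^J/\{(k^2h)^JJ!\}\le6^d$. ∎

### S3.2 Proof of Theorem 3

Since $u(s)\ge\rho s$, we have $u(s_0)\ge dh$ and $|w\{u(s)\}|\le C13^ds^{-a}$. Lemma S5(i), a change of variables and Lemma S6 give
$$
|\mathbb ES_g^Y-\tau_{\mathrm c,g}M_g^a|\le\varepsilon M_g^a+C13^de^{-\rho n/7}. \tag{S2}
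$$

Lemma S5(ii), Minkowski's inequality and $\int_0^\infty s^{-a}xe^{-sx/2}ds\le Cx^a$ give
$$
\big[\mathbb E\{(S_g^Y)^2\mid\mathcal G\}\big]^{1/2}\le C13^de^{\zeta ns_0^2}\big(\sqrt n\,s_0^{1-a}+x^a\big).
$$
By Jensen's inequality, $(\mathbb Ex^{2a})^{1/2}\le(M_g^2+M_g)^{a/2}\le M_g^a+1$. Since $\sqrt n\,s_0^{1-a}\ge1$,
$$
\operatorname{var}(S_g^Y)^{1/2}\le C13^de^{\zeta ns_0^2}\big(\sqrt n\,s_0^{1-a}+M_g^a\big). \tag{S3}
$$
Bounds (S2)–(S3) also hold for $S_g^D$ with $\tau_{\mathrm c,g}$ replaced by one, as seen by taking $Y_i(0)=0$ and $Y_i(1)=1$.

Let $\Omega=\sum_gM_g^a\ge Gm^a$. Since $M_g\le n$,
$$
\Big(\sum_gM_g^{2a}\Big)^{1/2}\Big/\Omega\le(n^a/\Omega)^{1/2}\le(n/m)^{a/2}G^{-1/2}.
$$
By independence across clusters, both
$$
\Omega^{-1}\,\mathbb E\Big|\sum_gS_g^Y-\theta_a\Omega\Big|\qquad\text{and}\qquad\Omega^{-1}\,\mathbb E\Big|\sum_gS_g^D-\Omega\Big|
$$
are bounded by the right side of (2). Lemma S2 completes the proof. ∎

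### S3.3 Proof of the upper bound in Theorem 1

Because $R_a^*\le1$, we may assume that $\Phi_*$ exceeds a large constant. Then $\ell$ is large and $m\lambda\ge1$; in the finite-population model this uses $\lambda\le m\lambda$. Thus $\sqrt n/m\le\ell^{3/2}$.

Take $d=\lfloor\gamma\ell\rfloor$ and $s_0=\sqrt{d/n}$, where $\gamma\in(0,1)$ is a small constant. Then $h=\rho/\sqrt{nd}$. Using $n\le G$, we have
$$
m^{-a}\le\ell^{3/2},\qquad
\frac{\sqrt n\,s_0^{1-a}}{m^a}=d^{(1-a)/2}\Big(\frac{\sqrt n}m\Big)^a\le\ell^{3/2},\qquad
\Big(\frac nm\Big)^{a/2}\le G^{1/4}\ell^{3/4}.
$$
The last two terms in (2) are therefore at most $C\ell^{3/2}(13e)^{d}(e^{-\rho\ell/7}+e^{-\ell/4})$. This is at most $Ce^{-c\ell}$ when $\gamma$ is small enough.

Finally, $d\ge c\ell$, $d\sqrt{hm}\ge c\sqrt{m\lambda}$ and $d^2h\ge c\lambda$. Use the polynomial of Lemma S7(i) in the i.i.d. model, and the better of the two polynomials in the finite-population model. In both cases $\varepsilon\le Ce^{-c\Phi_*}$. ∎

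### S3.4 Proof of Proposition 3

It suffices to treat $m=1$. Take $s_0=1$ and the polynomial of Lemma S7(i). Since $\zeta=0$ and $h=\rho/d$, bound (2) is at most
$$
C\big\{e^{-\sqrt{\rho d}}+13^d\big(e^{-\rho n/7}+\sqrt{n/G}\big)\big\}.
$$
Let $d\to\infty$ sufficiently slowly. ∎

## S4 Proofs of the lower bounds

### S4.1 Relative approximation of $x^a$

Lemma S8 bounds from below the relative error with which polynomials vanishing at zero can approximate $x^a$. Its first step, which combines the two parts of Lemma S1, follows Buhrman et al. (1999). Its second step compares a polynomial with its own dilation.

**Lemma S8.** Let $a\in[0,1)$, $d\ge1$ and $0<m'\le B/4$. If $\iota=0$, let $\mathcal X=[m',B]$. If $\iota=1$, let $\mathcal X=[m',B]\cap\mathbb Z$, and assume that $m'$ and $B/4$ are integers and $d\le B/4$. For a sufficiently large absolute constant $C$, put
$$
\Lambda(v)=C\exp\big(4d\sqrt{v/B}+C\iota d^2/B\big).
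$$
There is a signed measure $\sigma$ on $\mathcal X$ with $\|\sigma\|_1=1$ and $\int x^kd\sigma=0$ for $k=1,\dots,d$, such that $\delta=\int x^ad\sigma/\int x^ad|\sigma|$ satisfies

(i) $\delta\ge c/\Lambda(m')$;

(ii) $\delta\ge1-2q^{a-1}\Lambda(qm')$ for every integer $q\ge1$ with $qm'\le B/4$.

*Proof.* Let $v\in\mathcal X$ with $v\le B/4$, and let $r$ be a polynomial of degree at most $d$. The interval $[v,B/2]$ has length at least $B/4$. If $\iota=1$, Lemma S1(ii) extends a bound on $r$ from the integers in this interval to the whole interval. Lemma S1(i) extends it further to $[0,v]$, at the cost of a factor $T_d(1+8v/B)\le e^{4d\sqrt{v/B}}$. Thus
$$
\max_{[0,v]}|r|\le\Lambda(v)\max_{\mathcal X\cap[v,B/2]}|r|. \tag{S4}
$$

Define
$$
\delta=\min_{\deg p<d}\ \max_{x\in\mathcal X}|1-x^{1-a}p(x)|\le1,
$$
and let $p$ attain the minimum. Then $|p(x)-x^{a-1}|\le\delta x^{a-1}$ on $\mathcal X$. In particular,
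$$
p(m')\ge(1-\delta)m'^{\,a-1}. \tag{S5}
$$

(i) Let $r(x)=p(x)-2^{1-a}p(2x)$. If $x\in\mathcal X$ and $x\le B/2$, then $2x\in\mathcal X$, so $|r(x)|\le2\delta x^{a-1}\le2\delta m'^{\,a-1}$. By (S4), $|r|\le2\delta m'^{\,a-1}\Lambda(m')$ on $[0,m']$.

Iterate the identity $p(2x)=2^{a-1}\{p(x)-r(x)\}$. Since $a<1$ and $p$ is bounded near zero, we obtain
$$
p(m')=-\sum_{j\ge1}2^{-j(1-a)}\,r(m'/2^j).
$$
Together with (S5), this gives $1-\delta\le2\delta\Lambda(m')/(2^{1-a}-1)$, which proves (i).

(ii) On $\mathcal X\cap[qm',B]$ we have $|p|\le2(qm')^{a-1}$. Apply (S4) to $p$ with $v=qm'$, and compare with (S5).

It remains to construct $\sigma$. By (i), $\delta>0$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $\mathcal X$ with $\|\nu\|_1=1$ and $\int d\nu=\delta$ that annihilates $x^{k-a}$ for $k=1,\dots,d$. Take $d\sigma$ to be $x^{-a}d\nu$, normalized to have norm one. ∎

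### S4.2 Two constructions

Let $A=10^8$.

**Construction 1: compliers hidden among always-takers and never-takers.** We use this construction in both models when $n>AL$, and in the i.i.d. model when $n\le AL$.

Choose the set of compliers like the set $S$ in Lemma S3: independently in the i.i.d. model, and with size $M$ in the finite-population model. Each noncomplier is independently an always-taker or a never-taker with probability $1/2$, and its outcome $Y_i(0)=Y_i(1)$ is an independent fair coin. Compliers have $(Y_i(0),Y_i(1))=(0,1)$ under $P_M^+$ and $(1,0)$ under $P_M^-$. Thus $t=1$.

Let $O_i=(D_i+Z_i,\,Y_i+Z_i)$ modulo 2. The vector $(O_i)$ is independent of the IVs, whatever their distribution. For a noncomplier, $O_i$ is uniform on $\{0,1\}^2$. For a complier, it equals $(0,0)$ under $P_M^+$ and $(0,1)$ under $P_M^-$. Lemma S3 therefore applies to both laws, with the same $F_0$ and with $\chi^2=3$.

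Let $\sigma$ be as in Lemma S8. In $\int(P_M^+-P_M^-)d\sigma$, the constant terms cancel and the terms of orders $1,\dots,d$ integrate to zero. Hence
$$
\Delta\le2\Big\{\sum_{d<k\le n}\frac{(3B^2/n)^k}{k!}\Big\}^{1/2}.
$$
Choose
$$
(B,d)=\begin{cases}\big(8\lceil\sqrt{nL}\rceil,\ \lceil2100L\rceil\big)&\text{if }n>AL,\\ (n,n)&\text{if }n\le AL.\end{cases}
$$
In the second case $\Delta=0$. In the first case $4d\le B\le16\sqrt{nL}\le n$, so $3B^2/n\le768L$. The sum is then at most $e^{-d}\exp(768eL)\le G^{-4}$. In both cases,
$$
\Delta\le2G^{-2},\qquad 2\le d\le CL,\qquad d^2/B\le C\lambda,\qquad B\lambda\le C\ell^2. \tag{S6}
$$
For $n\le AL$, the last two inequalities use $\ell\ge n/A$ and $n/A^{3/2}\le\lambda\le\ell$.

Consequently, let $m\le m'\le B/4$, with $m'$ an integer if $\iota=1$. Lemma S4 gives
$$
R_a^*\ge\delta-2(B/m')G^{-1/2}-G^{-1}, \tag{S7}
$$
where $\delta$ satisfies both bounds of Lemma S8.

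**Construction 2: a sample of half the cluster.** This construction applies in both models. There are no always-takers, every unit has $Y_i(0)=1/2$, and compliers have $Y_i(1)=1/2\pm1/2$. Thus $t=1/2$.

Let $k=\lfloor n/2\rfloor$. The unencouraged units carry no information. The probability that a given set of $j$ encouraged units are compliers, and the other $k-j$ are not, is
$$
(M/n)^j(1-M/n)^{k-j}\qquad\text{or}\qquad(M)_j(n-M)_{k-j}/(n)_k,
$$
depending on the model. Hence $P_M^+-P_M^-$ is a polynomial in $M$ of degree at most $k$ that vanishes at $M=0$.

Let $x_0=n-k\ge m$. For $j=0,\dots,k$, give $\sigma$ mass proportional to $(-1)^j\binom kj/(x_0+j)$ at $x_0+j$. A $k$th finite difference annihilates polynomials of degree below $k$. Thus $\sigma$ annihilates $x,\dots,x^k$, and $\Delta=0$. Moreover,
$$
\sum_{j=0}^k(-1)^j\binom kj(x_0+j)^{a-1}=\frac1{\Gamma(1-a)}\int_0^\infty u^{-a}e^{-x_0u}(1-e^{-u})^k\,du\ge ce^{-3n},
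$$
as seen by restricting the integral to $[1,2]$. The same sum without signs is at most $2^k$. Lemma S4, with $B/m'=n/x_0\le2$, gives
$$
R_a^*\ge ce^{-4n}-2G^{-1/2}. \tag{S8}
$$

### S4.3 Proof of the lower bound in Theorem 1

Since $m\le n\le G$, Proposition 2 gives $R_a^*\ge c/G$. It is therefore enough to show that
$$
R_a^*\ge c_1e^{-C_1\Phi_*}-C_2G^{-1/4} \tag{S9}
$$
for some positive constants. Indeed, if the second term is at most half the first, the theorem follows. If not, then $G^{-1}\ge ce^{-4C_1\Phi_*}$, and the theorem follows from $R_a^*\ge c/G$.

Three cases cover all possibilities.

*Case 1: $n\le AL$, and either $\iota=1$ or $m>n/4$.* Here $\ell\ge\lambda\ge cn$, so $\Phi_*\ge cn$. Thus (S8) implies (S9).

*Case 2: $n>AL$ and $m>B/4$.* Here $\ell=L$ and $m\lambda\ge L^2$, so $\Phi_*=L$. The bound $R_a^*\ge c/G$ is already the claim.

*Case 3: Construction 1 is in use and $m\le B/4$.* Let $m'=\max(m,B/d^2)$, rounded up if $\iota=1$. Then $m'\le B/4$ and $B/m'\le d^2\le CL^2$. Since $m\ge1$ when $\iota=1$, we also have $m'\le2m+B/d^2$. By (S6),
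$$
\log\Lambda(m')\le C\big(1+\sqrt{m\lambda}+\iota\lambda\big)\le C(1+\Phi_*).
$$
The last step uses $m\lambda\le B\lambda\le C\ell^2$ and $\lambda\le\ell$. Lemma S8(i) and (S7) now give (S9), because $L^2G^{-1/2}\le CG^{-1/4}$. ∎

### S4.4 Proof of Theorem 2

(i) By Theorem 1, $R_a^*\to0$ if and only if $\Phi_*\to\infty$. Since $\iota\lambda\le m\lambda$, divergence of $\Phi_*$ implies $m\lambda\to\infty$. Conversely, $m\lambda\le n^2$, so $m\lambda\to\infty$ implies $n\to\infty$. Then $\ell\to\infty$ and $\Phi_*\to\infty$. Finally, $(m\lambda)^2=n\pi_0^2\ell^3$.

(ii) Suppose $m\lambda\to0$. If $\iota=1$, then $\lambda\to0$, so eventually $n>AL$. Construction 1 is therefore eventually available in both models. By (S6), $md^2/B\to0$ and $\iota d^2/B\to0$.

Fix an integer $q\ge1$, and let $m'=B/(qd^2)$, rounded up if $\iota=1$. Eventually $m'\ge m$ and
$$
qm'\le(1+\iota)B/d^2\le B/4,
$$
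where we use $d\ge2$, and $d\ge3$ if $\iota=1$. Hence $\Lambda(qm')$ is eventually bounded by a constant that does not depend on $q$. Also, $B/m'\le qd^2\le CqL^2$. Lemma S8(ii) and (S7) give
$$
\liminf R_a^*\ge1-Cq^{a-1}.
$$
Let $q\to\infty$ and recall that $R_a^*\le1$. The argument uses only Construction 1, which applies to every distribution of the IVs. ∎
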